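# Halfspace Probabilities and Tight Privacy Curves to Relative Error in Deterministic Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that approximates the probability of a halfspace under a product distribution on $\{0,1\}^n$ within a factor $1\pm\eta$ in time $\widetilde O(n\eta^{-6})$. The threshold is not perturbed, and the probability may be exponentially small. For the uniform distribution this is the problem of counting knapsack solutions, where the best previous dependence on $n$ was $n^{1.5}$ with randomness and $n^{2.5}$ without. The method combines a relative anti-concentration inequality with two-dimensional fast Fourier transforms of an exponentially tilted distribution. As applications, we obtain near-linear-time relative approximations of the risk of linear classifiers in the Bernoulli naive Bayes model, of hockey-stick divergences between Bernoulli products, and of the optimal $\delta(\varepsilon)$ for a heterogeneous composition of differentially private mechanisms.

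## 1 Introduction

Many quantities in learning theory are probabilities of halfspaces under product distributions. Examples are the error of a weighted vote of independent experts and the two error probabilities of a naive Bayes classifier. The optimal composition bound of differential privacy (Kairouz et al., 2015; Murtagh and Vadhan, 2016) is an integral of such probabilities. These numbers are often tiny, so a useful approximation must have small relative error.

Under the uniform distribution the problem is known as #Knapsack, and exact evaluation is #P-hard. Morris and Sinclair (2004) found the first polynomial-time randomised approximation scheme, and Dyer (2003) reached time $\widetilde O(n^{2.5}+n^2\eta^{-2})$. Gopalan et al. (2011) gave a deterministic scheme running in time $\widetilde O(n^3\eta^{-1})$. To our knowledge, the best bounds in terms of $n$ are the deterministic $\widetilde O(n^{2.5}\eta^{-1.5})$ of Gawrychowski et al. (2018) and the randomised $\widetilde O(n^{1.5}\eta^{-2})$ of Feng and Jin (2025). This leaves open whether near-linear time is possible, and whether any deterministic scheme is subquadratic. We answer both questions positively.

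Faster methods exist for two related tasks. Privacy accountants based on the fast Fourier transform (FFT) convolve discretised and truncated loss distributions (Koskela et al., 2021; Gopi et al., 2021), and can run in near-linear time (Ghazi et al., 2022). Their accuracy guarantees allow a shift in the threshold and an additive error in the answer. The total variation distance between product distributions can be approximated to relative error (Feng et al., 2023, 2024), now in randomised linear time (Anand et al., 2026). This distance is a single point of the privacy curve, and does not determine its tail.

The obstacle to using a grid is that an arbitrarily small shift of the threshold can change the answer by a constant factor. We compute from the instance a scale $\Delta$ with two properties. First, a shift of order $\Delta$ has a small relative effect. Second, apart from a few groups of coordinates that can be treated separately, the weights form a few clusters of diameter at most $\Delta$. Each cluster can then be handled by a two-dimensional FFT of near-linear size.

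Sections 2 and 3 set up the problem and give the structural results. Section 4 describes the algorithm, Section 5 bounds its error, and Section 6 gives applications. The proofs are in the appendices.

**Our Contribution.** We obtain:

- A deterministic $(1\pm\eta)$-approximation of halfspace probabilities under Bernoulli product distributions in time $\widetilde O(n\eta^{-6})$. The dependence on $n$ is optimal up to logarithmic factors.
- An anti-concentration inequality that bounds the mass near the boundary of a halfspace relative to the mass of the halfspace, however small that is.
- Deterministic relative approximations of hockey-stick divergences between Bernoulli products and of the optimal composition bound, in time $\widetilde O(n\eta^{-7})$ and with no slack in $\varepsilon$.

## 2 Halfspace Probabilities

**Definition 1.** An instance consists of integers $w_1,\dots,w_n,\tau$ and rationals $p_1,\dots,p_n\in(0,1)$ with denominators at most $2^B$. For independent $X_i\sim\mathrm{Ber}(p_i)$, let
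$$S=\sum\nolimits_i w_iX_i,\qquad Z=\mathbb P[S\le\tau].$$
Given $\eta\in(0,1/2)$, the task is to output $\widehat Z$ with $|\widehat Z-Z|\le\eta Z$.

We use the parameters
$$G=\lceil c_0(B+\log(n/\eta))\rceil,\qquad \Gamma=120\,n^22^B,$$
$$r=\lceil 16/\eta\rceil,\qquad \rho=\frac1{2560\,r},\qquad K=\frac{2G}{\rho^2}.$$
Here $c_0$ is a sufficiently large absolute constant. In particular, $G\ge\max\{8,B,1+\log_2n\}$ and
$$n\Gamma e^{-G}\le 10^{-4}\eta. \tag{2.1}$$

The notation $\widetilde O$ hides a fixed power of $G$. Time is the number of arithmetic operations on integers of $O(W)+\widetilde O(1)$ bits, where $W$ is the bit length of the weights and threshold. The number of operations does not depend on $W$. The output is a floating-point number. Numerical precision is treated in Appendix C.3.

We may assume that $1\le w_i\le\tau$ for all $i$. Zero weights can be dropped, and negative weights are removed by replacing $X_i$ with $1-X_i$. After this, $Z=0$ if $\tau<0$. A coordinate with $w_i>\tau$ must equal zero and contributes only the factor $1-p_i$. If no coordinate remains, $Z$ is the product of these factors.

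## 3 The Tilted Distribution

This section constructs the scale $\Delta$ and a partition of the coordinates. The results are proved in Appendix A.

### 3.1 Exponential Tilting

For $\lambda\ge0$, define
$$\psi(\lambda)=\log\mathbb E\,e^{\lambda(\tau-S)},\qquad \frac{d\mathbb P_\lambda}{d\mathbb P}=e^{\lambda(\tau-S)-\psi(\lambda)}.$$
Under $\mathbb P_\lambda$ the coordinates remain independent, with means
$$q_i=\frac{p_ie^{-\lambda w_i}}{1-p_i+p_ie^{-\lambda w_i}}\le 2^Be^{-\lambda w_i}. \tag{3.1}$$
Tilting is a classical large-deviation tool, and Keich (2005) combined it with the FFT. We need the fact that the Chernoff bound $Z\le e^{\psi(\lambda)}$ loses at most a factor $\Gamma$.

**Lemma 2.** *In time $\widetilde O(n)$ one can find a rational $\lambda\ge0$ with $e^{\psi(\lambda)}\le\Gamma Z$.*

We fix this $\lambda$. For every event $A$ and every $u\ge0$, a change of measure gives
$$\mathbb P[A,\ S\le\tau+u]\le \Gamma Z\,e^{\lambda u}\,\mathbb P_\lambda[A]. \tag{3.2}$$
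The event $A$ may involve auxiliary randomness, provided that its conditional law given $X$ is the same under both measures.

### 3.2 Example: Nearly Equal Weights

Let $n=3k$, $p_i=1/2$, $w_i=w+e_i$ and $\tau=kw$, where $\sum_i|e_i|<w$. Every point with fewer than $k$ ones lies in the halfspace, and no point with more than $k$ ones does. The layer with exactly $k$ ones is about as large as all lower layers together. On this layer, membership is decided by the sign of $\sum_ie_iX_i$, however small the $e_i$ are compared with $w$.

A grid that resolves these perturbations and covers the whole range of $S$ can be arbitrarily large. We therefore record the number of ones and the sum of the perturbations separately. Exchanging a one with a zero shows how accurately the second quantity is needed.

### 3.3 Packets and Cores

Let $x_i^*$ be a most likely value of $X_i$ under $\mathbb P_\lambda$. Coordinate $i$ *deviates* if $X_i\ne x_i^*$. Its *activity* is $a_i=\mathbb P_\lambda[X_i\neq x_i^*]$, and the activity of a set is the sum over its elements.

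**Definition 3.** We partition the coordinates as follows.

1. The coordinates with $\lambda w_i>2G$ form one *packet*. The others are placed in *bins* according to the pair $(\lfloor\lambda w_i/\rho\rfloor,x_i^*)$.
2. Each bin is sorted by weight and cut into consecutive packets. A packet is closed, and called *full*, as soon as its activity reaches $1/2$. One packet that is not full may remain at the end.
3. If the full packets of a bin are $F_1,\dots,F_m$ in increasing order, we pair $F_l$ with $F_{m+1-l}$ for $l\le m/2$. The *gap* of this pair is
$$\min_{i\in F_{m+1-l}}w_i-\max_{i\in F_l}w_i.$$
4. Among the pairs of all bins, we *select* the $K$ with the largest gaps, breaking ties within a bin in favour of outer pairs. Let $\Delta$ be the smallest selected gap. If there are fewer than $K$ pairs, we select all of them and set $\Delta=0$.
5. If a bin has an unselected pair, its *core* is the union of the packets strictly between the two packets of its outermost unselected pair.

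The *pieces* are the nonempty cores and the nonempty packets outside the cores. Their number is denoted by $J$.

**Lemma 4.** *The partition is computed in time $\widetilde O(n)$ and has the following properties.*

1. *$J=O(G\eta^{-2})$ and $\lambda\Delta\le\rho$.*
2. *The weights in a core differ by at most $\Delta$ and satisfy $\lambda w_i\le2G$.*
3. *Each $a_i$ is at most $0.51$. Each packet has activity at most $1.01$, and each full packet has activity at least $0.49$.*

The constants in part 3 leave room for approximate evaluation of the $q_i$.

### 3.4 Relative Anti-Concentration

The selected pairs guarantee that the threshold can be moved by a constant fraction of $\Delta$.

**Theorem 5.** *If $\Delta>0$, then*
$$\mathbb P\big[\,|S-\tau|\le\Delta/4\,\big]\le\frac\eta4\,Z.$$

The proof extracts fair bits from the selected pairs, as in a Bernoulli decomposition (Aizenman et al., 2009). It then follows the antichain argument of Erdős (1945), using the random chains of Lubell (1966). That argument usually gives an absolute bound. We obtain a relative one by comparing a point near the boundary with its predecessors on the chain, which all lie in the halfspace.

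## 4 Approximation Algorithm for Halfspace Probabilities

We compute a finitely supported measure for each piece and then convolve these measures. For piece $j$, let $n_j$ be its size, let $S_j$ be its contribution to $S$, and let $M_j=\mathbb E\,e^{-\lambda S_j}$. The results of this section are proved in Appendix B.

### 4.1 Compression of Measures

All measures are nonnegative and finitely supported. Write $\mu\preceq\mu'$ if $\mu((-\infty,x])\le\mu'((-\infty,x])$ for every $x$. This order is preserved by sums and convolutions. Define the *span* of a nonzero measure by
$$\operatorname{sp}(\mu)=\log\frac{\mu(\mathbb R)}{\text{mass of the leftmost atom of }\mu}.$$
Spans add under convolution. The next lemma is the standard compression step of deterministic knapsack counting (Halman, 2016; Gawrychowski et al., 2018).

**Lemma 6.** *Given $\gamma>0$ and a sorted measure $\mu\neq0$, one scan produces a measure $\mathcal C_\gamma\mu$ with at most $1+\operatorname{sp}(\mu)/\gamma$ atoms such that*
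$$e^{-\gamma}\mu\preceq\mathcal C_\gamma\mu\preceq\mu,\qquad \operatorname{sp}(\mathcal C_\gamma\mu)\le\operatorname{sp}(\mu).$$

### 4.2 Grid Approximation of the Cores

We use FFT convolution with truncation controlled by tail bounds, as in Koskela et al. (2021). The discretisation preserves means (Gopi et al., 2021) and becomes coarser towards the root of a tree (Ghazi et al., 2022; see also Feng and Jin, 2025). Our tree follows the *sorted order* of the weights, and each node measures weights from its own minimum. This keeps the total size of the arrays small.

Pad each core to a power of two with dummy coordinates that are identically zero and have the largest weight of the core. Build a complete binary tree on the sorted coordinates. A node $v$ at level $\ell$ contains $2^\ell$ coordinates. Define
$$c_v=\min_{i\in v}w_i,\qquad d_v=\max_{i\in v}w_i-c_v,\qquad N_v=\sum\nolimits_{i\in v}X_i.$$
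If $\Delta>0$, let $h_\ell$ be the largest number of the form $2^k$, $k\in\mathbb Z$, such that
$$h_\ell\le\frac{\Delta}{6G}\sqrt{2^\ell/n}.$$
Let $[y]_h$ denote random rounding of $y$ to a neighbouring multiple of $h$, with mean $y$. Set $R_v=0$ at the leaves. At a node of level $\ell\ge1$, set
$$R_v=\sum_{u\text{ child of }v}\big[R_u+(c_u-c_v)N_u\big]_{h_\ell}, \tag{4.1}$$
using fresh randomness for each rounding. If $\Delta=0$, set $R_v=0$ throughout. The algorithm computes the laws of these variables and never samples them.

For a core $j$ with root $v$, let $T_j=c_vN_v+R_v$. For a packet, let $T_j=S_j$. Put $T=\sum_jT_j$.

**Lemma 7.** *For every value of $X$, the conditional probability that $|T-S|>\Delta/4$ is at most $2e^{-G}$.*

### 4.3 Truncation and the Two-Dimensional FFT

At each node we store an array that approximates the $\mathbb P_\lambda$-law of $(N_v,R_v)$ from below. To compute it, we move each child's array to the parent's grid as in (4.1), and convolve the two arrays by FFT. We retain only the box
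$$|N_v-\mathbb E_\lambda N_v|\le\sqrt{G2^\ell},\qquad |R_v-\mathbb E_\lambda R_v|\le d_v\sqrt{G2^\ell}+\Delta\sqrt{2^\ell/n}. \tag{4.2}$$
The entries of every array are rounded down to multiples of $2^{-3G}$.

Let $\nu_j$ be the $\mathbb P_\lambda$-law of $T_j$. The root array of a core gives a measure $\nu_j'$ approximating $\nu_j$. We undo the tilt by setting
$$\mu_j'(\{x\})=M_je^{\lambda x}\,\nu_j'(\{x\}). \tag{4.3}$$

**Lemma 8.** *For a core $j$, we have $\nu_j'\le\nu_j$ atom by atom and $\nu_j'(\mathbb R)\ge1-28n_je^{-G}$. The measure $\mu_j'$ has span $\widetilde O(\sqrt{n_j})$ and is computed in time $\widetilde O(\sqrt{n_jn})$.*

### 4.4 Approximation of the Packets

A packet may contain many coordinates, but under $\mathbb P_\lambda$ few of them deviate at once. For a packet $j$, let $\nu_j'$ be the $\mathbb P_\lambda$-law of $S_j$ restricted, without renormalisation, to configurations with at most $G$ deviations. Define $\mu_j'$ by (4.3). It is the $\mathbb P$-law of $S_j$ restricted to the same configurations.

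**Lemma 9.** *For a packet $j$, we have $\nu_j'(\mathbb R)\ge1-e^{-G}$. In time $\widetilde O(n_j\eta^{-6})$ one can compute a measure $\widehat\mu_j$ of span $O(G^2)$ with*
$$e^{-\eta/(16J)}\mu_j'\preceq\widehat\mu_j\preceq\mu_j'.$$

### 4.5 Convolution of the Pieces

Set $\widehat\mu_j=\mu_j'$ for the cores. Every piece now has span $\widetilde O(\sqrt{n_j})$. After compression, we can therefore afford to convolve measures by listing all pairs of atoms.

**Lemma 10.** *Given the measures $\widehat\mu_j$, in time $\widetilde O(n\eta^{-6})$ one can compute $\widehat\mu$ with*
$$e^{-\eta/16}(\widehat\mu_1*\dots*\widehat\mu_J)\preceq\widehat\mu\preceq\widehat\mu_1*\dots*\widehat\mu_J.$$

> **Algorithm 1: Relative Approximation of a Halfspace Probability**
>
> Input: weights $w_i$, threshold $\tau$, probabilities $p_i$, accuracy $\eta$.
>
> 1. Find the tilt $\lambda$ (Lemma 2).
> 2. Compute $\Delta$ and the pieces (Definition 3).
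> 3. Compute $\widehat\mu_j$ for each core (Lemma 8) and each remaining packet (Lemma 9).
> 4. Combine these measures into $\widehat\mu$ (Lemma 10).
> 5. Return $\widehat Z=\widehat\mu((-\infty,\tau])$.

## 5 Error Analysis

The error has three sources: rounding inside the cores, truncation, and compression. The proofs are in Appendix C.

### 5.1 Rounding Error

Without truncation or compression, the algorithm would return
$$Z_1=e^{\psi(\lambda)}\,\mathbb E_\lambda\big[e^{\lambda(T-\tau)}\mathbf 1\{T\le\tau\}\big]. \tag{5.1}$$
Lemma 7 shows that $T$ is close to $S$, and Theorem 5 turns this into a relative bound.

**Lemma 11.** $|Z_1-Z|\le\eta Z/3$.

### 5.2 Total Error and Running Time

The integrand in (5.1) lies in $[0,1]$. Hence discarding tilted mass $m$ changes the result by at most $\Gamma Zm$. Compression causes a relative error by construction. Together these bounds give the main result.

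**Theorem 12.** *For every instance of Definition 1, the deterministic Algorithm 1 runs in time $\widetilde O(n\eta^{-6})$ and returns $\widehat Z$ with $|\widehat Z-Z|\le\eta Z$.*

In particular, $\widehat Z/(1+\eta)$ and $\widehat Z/(1-\eta)$ are certified lower and upper bounds for $Z$.

## 6 Examples

The results of this section are proved in Appendix D.

### 6.1 Knapsack Solutions and Linear Classifiers

Taking $p_i=1/2$ in Theorem 12 gives a deterministic approximation scheme for #Knapsack with running time $n\eta^{-6}\operatorname{polylog}(n/\eta)$.

More generally, let $P=\bigotimes_i\mathrm{Ber}(p_i)$ and $Q=\bigotimes_i\mathrm{Ber}(p_i')$ be two class-conditional distributions, with prior probabilities $\pi$ and $1-\pi$. Assume that all these parameters lie in $(0,1)$ and have denominators at most $2^B$.

**Corollary 13.** *The risk of any linear classifier with integer coefficients, and the Bayes risk $\sum_x\min\{\pi P(x),(1-\pi)Q(x)\}$, can be approximated within a factor $1\pm\eta$ in deterministic time $\widetilde O(n\eta^{-6})$.*

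### 6.2 The Hockey-Stick Divergence

The privacy curve of the pair $(P,Q)$ is $\varepsilon\mapsto H_{e^\varepsilon}(P\|Q)$, where
$$H_\alpha(P\|Q)=\sum\nolimits_x\big(P(x)-\alpha Q(x)\big)_+.$$

**Theorem 14.** *Let $P,Q$ be as in Section 6.1, and let $\alpha>0$ be a rational with $O(nB)$ bits. Then $H_\alpha(P\|Q)$ can be approximated within a factor $1\pm\eta$ in deterministic time $\widetilde O(n\eta^{-7})$.*

### 6.3 Optimal Composition of Differential Privacy

For $\varepsilon\geq 0$, let $\delta_{\rm opt}(\varepsilon)$ be the least $\delta$ such that every composition of $n$ mechanisms with guarantees $(\varepsilon_i,\delta_i)$ is $(\varepsilon,\delta)$-differentially private. The optimal composition theorem of Murtagh and Vadhan (2016) states that
$$\delta_{\rm opt}(\varepsilon)=1-(1-H)\prod\nolimits_i(1-\delta_i),\qquad H=\mathbb E\Big(1-e^{\varepsilon-\sum_i\varepsilon_i(2X_i-1)}\Big)_+, \tag{6.1}$$
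where the $X_i\sim\mathrm{Ber}(e^{\varepsilon_i}/(1+e^{\varepsilon_i}))$ are independent. They showed that exact optimal composition is #P-hard, and gave an approximation algorithm with additive slack in $\varepsilon$.

**Corollary 15.** *Let $\varepsilon_i\in[0,B]$ and $\varepsilon\in[0,nB]$ be multiples of $2^{-B}$, and let $\delta_i\in[0,1)$ have denominators at most $2^B$. In deterministic time $\widetilde O(n\eta^{-7})$ one can compute $\widehat\delta$ with*
$$\delta_{\rm opt}(\varepsilon)\le\widehat\delta\le(1+\eta)\,\delta_{\rm opt}(\varepsilon).$$

## 7 Conclusions

Halfspace probabilities under Bernoulli product distributions admit a deterministic relative approximation in time near-linear in the dimension. The same holds for the associated classification risks and privacy curves.

Two limitations remain. Our dependence on $\eta$ is worse than in earlier schemes: up to logarithmic factors, Theorem 12 improves on the randomised bound for $\eta>n^{-1/8}$ and on the deterministic bound for $\eta>n^{-1/3}$. The proof also uses binary coordinates, and we do not obtain near-linear time for larger alphabets.

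## A Proofs for the Results of Section 3

We use the Azuma–Hoeffding inequality in the following form. Suppose that the $k$th term of a martingale difference sequence lies, given the past, in an interval of length $l_k$. Then the sum exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_kl_k^2)$. The same bound holds for the lower tail.

### A.1 Choice of the Tilt

**Proof of Lemma 2.** We first show that
$$\inf_{\lambda\ge0}e^{\psi(\lambda)}\le16n^22^BZ. \tag{A.1}$$
If $Z\ge1/2$, take $\lambda=0$. Otherwise, since $\mathbb P_\lambda[S\le\tau]$ is continuous in $\lambda$ and tends to $1$, there is a $\lambda$ at which it equals $1/2$.

Draw $X,X'$ independently from this $\mathbb P_\lambda$, and let
$$X^{(i)}=(X_1',\dots,X_i',X_{i+1},\dots,X_n).$$
Each $X^{(i)}$ has law $\mathbb P_\lambda$. With probability $1/4$ we have $S(X^{(0)})>\tau\ge S(X^{(n)})$. Hence, for some fixed $i$,
$$S(X^{(i-1)})>\tau\ge S(X^{(i)})$$
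with probability at least $1/(4n)$.

On this event $X_i=1$ and $\tau-w_i<S(X^{(i)})\le\tau$. Thus $q_i\ge1/(4n)$, and (3.1) gives $e^{-\lambda w_i}\ge2^{-B}/(4n)$. It follows that
$$Z=e^{\psi(\lambda)}\mathbb E_\lambda\big[e^{\lambda(S-\tau)}\mathbf 1\{S\le\tau\}\big]\ge e^{\psi(\lambda)}\cdot\frac{2^{-B}}{4n}\cdot\frac1{4n},$$
which proves (A.1).

Since $16e^2<120$, it remains to minimise $\psi$ within additive error $2$. The function is convex, and $\psi'(\lambda)=\tau-\mathbb E_\lambda S$ has absolute value at most $n\tau$. Also $\psi(0)=0$, while the outcome $S=0$ gives $\psi(\lambda)\ge\lambda\tau-nB$. Hence a minimiser lies in $[0,nB/\tau]$.

Bisect this interval, evaluating $\psi'/\tau$ within additive error $1/(nB)$. If the estimate has absolute value at most $1/(nB)$, convexity shows that the current value of $\psi$ is within $2$ of the minimum. Otherwise the estimate has the correct sign, and we continue. Once the interval is shorter than $1/(n\tau)$, any point in it suffices. There are $O(\log(2nB))$ evaluations, each taking time $\widetilde O(n)$. ∎

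### A.2 Properties of the Partition

**Proof of Lemma 4.** The construction requires only sorting and scanning. There are $O(G/\rho)$ bins. Apart from the packets of selected pairs, each bin contributes at most four pieces. Hence $J\le2K+O(G/\rho)=O(G\eta^{-2})$. Two weights in one bin satisfy $\lambda|w_i-w_k|\le\rho$, so $\lambda\Delta\le\rho$.

Within a bin, gaps do not increase as we move inwards. The selected pairs are therefore the outermost ones. The diameter of a core is at most the gap of the unselected pair surrounding it, which is at most $\Delta$.

With exact comparisons, $a_i\le1/2$, so each full packet has activity in $[1/2,1]$. Each remaining packet of a bin has activity below $1/2$. By (3.1), the packet formed in step 1 has activity at most $n2^Be^{-2G}\le1$. Using values of $q_i$ accurate to $2^{-3G}$ changes these bounds by less than $0.01$. ∎

### A.3 Relative Anti-Concentration

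**Proof of Theorem 5.** Since $\Delta>0$, exactly $K$ pairs are selected. They involve disjoint sets of coordinates.

*Two events for each pair.* Fix a selected pair, and let $Y$ be its contribution to $S$. For each of its two packets, consider the event that exactly one coordinate of the pair deviates and that this coordinate lies in that packet. We have $1-a\ge e^{-1.5a}$ on $[0,0.51]$. By Lemma 4, each event therefore has $\mathbb P_\lambda$-probability at least
$$0.49\,e^{-1.5\cdot2.02}>1/64.$$
All coordinates of the pair have the same value of $x_i^*$. We can thus name the two events $E^+$ and $E^-$ so that any values $y^\pm$ taken by $Y$ on $E^\pm$ satisfy
$$y^+-y^-\ge\Delta,\qquad\lambda(y^+-y^-)\le\rho. \tag{A.2}$$

*Marking.* Let $m=\min\{\mathbb P[E^+],\mathbb P[E^-]\}$. On $E^\pm$, mark the pair with probability $m/\mathbb P[E^\pm]$, and give it the corresponding sign. Outside these events, leave it unmarked. Use the same rule under both measures, independently for the different pairs.

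Under $\mathbb P$, the sign of a marked pair is fair. Under $\mathbb P_\lambda$, a pair is marked with probability at least $1/64$, because one of the two marking probabilities is $1$. By (A.2),
$$\frac{\mathbb P_\lambda[\text{marked},+]}{\mathbb P_\lambda[\text{marked},-]}=\frac{\mathbb E[e^{-\lambda Y}\mid E^+]}{\mathbb E[e^{-\lambda Y}\mid E^-]}\ge e^{-\rho}.$$

Let $M$ be the number of marked pairs, and let $U$ be the number marked with sign $+$. Under $\mathbb P_\lambda$, the variable $U-M/2$ is a sum of $K$ independent terms in $[-1/2,1/2]$, each with mean at least $-\rho/2$. Define
$$A=\{M\ge K/128,\ \ U\ge M/2-\rho K\}.$$
Hoeffding's inequality gives
$$\mathbb P_\lambda[A^c]\le e^{-K/8192}+e^{-\rho^2K/2}\le2e^{-G}.$$
By (3.2), (2.1) and $\lambda\Delta\le\rho$,
$$\mathbb P\big[A^c,\ |S-\tau|\le\Delta/4\big]\le2\Gamma Ze^{\rho/4-G}\le\eta Z/8. \tag{A.3}$$

*A random chain.* Under $\mathbb P$, we may generate the configuration in the following order.

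1. Draw the set of marked pairs and all coordinates outside them.
2. For each marked pair, draw two candidate configurations, from $\mathbb P[\cdot\mid E^+]$ and $\mathbb P[\cdot\mid E^-]$.
3. Put the marked pairs in uniformly random order.
4. Draw $U\sim\mathrm{Bin}(M,1/2)$. Use the positive candidate for the first $U$ pairs and the negative candidate for the others.

The last two steps produce independent fair signs, so this is the correct law.

Condition on the outcome $\mathcal F$ of the first three steps. Then $S=f(U)$, where $f(k+1)-f(k)\ge\Delta$ by (A.2). At most one integer $u$ satisfies $|f(u)-\tau|\le\Delta/4$, and $f(k)\le\tau$ for every $k<u$.

Suppose that this $u$ exists, that $M\ge K/128$, and that $u\ge M/2-\rho K$. Otherwise the conditional probability of $A\cap\{|S-\tau|\le\Delta/4\}$ is zero. Since $r\le\rho K$,
$$u-r\ge M/2-2\rho K>0.$$
Write $b_k=2^{-M}\binom Mk$. For $M/2-2\rho K\le k\le M$,
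$$\frac{b_{k-1}}{b_k}=\frac{k}{M-k+1}\ge1-\frac{4\rho K+1}{M/2}\ge1-1280\rho=1-\frac1{2r}.$$
Hence $b_{u-s}\ge b_u/2$ for $1\le s\le r$, and
$$b_u\le\frac2r\sum_{s=1}^rb_{u-s}\le\frac\eta8\,\mathbb P[S\le\tau\mid\mathcal F].$$
Taking expectations gives $\mathbb P[A,\ |S-\tau|\le\Delta/4]\le\eta Z/8$. Adding (A.3) proves the theorem. ∎

## B Proofs for the Results of Section 4

### B.1 Compression

**Proof of Lemma 6.** Let $F(x)=\mu((-\infty,x])$. Keep the leftmost atom. After keeping an atom at $x$, keep the first atom $y$ with $F(y)>e^\gamma F(x)$. Move every other atom to the next kept atom on its right, or discard it if there is none.

The new cumulative function equals $F$ at the kept atoms and is constant between them. It therefore lies between $e^{-\gamma}F$ and $F$. From one kept atom to the next, $\log F$ grows by more than $\gamma$, which bounds their number. The leftmost mass is unchanged and the total mass does not increase, so the span does not increase. ∎

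### B.2 Grid Approximation

**Proof of Lemma 7.** If $\Delta=0$, then $T=S$. Otherwise, induction on (4.1) gives
$$R_v=\sum\nolimits_{i\in v}(w_i-c_v)X_i+D_v, \tag{B.1}$$
where $D_v$ is the sum of the rounding errors in the subtree of $v$. Given $X$, these errors form a martingale difference sequence when ordered by level. An error at level $k$ lies in an interval of length $h_k$.

For a node of level $\ell\le G$, the squared lengths sum to
$$\sum_{k=1}^\ell2\cdot2^{\ell-k}h_k^2\le\frac{2^\ell\Delta^2}{18Gn}. \tag{B.2}$$
The difference $T-S$ is the sum of $D_v$ over the roots. The padded cores contain at most $2n$ coordinates, so the sum of all squared lengths is at most $\Delta^2/(9G)$. Azuma–Hoeffding bounds the required probability by $2e^{-9G/8}$. ∎

### B.3 Truncation and FFT Evaluation

**Proof of Lemma 8.** *Running time.* Suppose first that $\Delta>0$. The box (4.2) has side lengths, counted in cells,
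$$\widetilde O(2^{\ell/2})\quad\text{and}\quad\widetilde O\big(1+\sqrt n\,d_v/\Delta\big).$$
For a child $u$ we have $d_u+(c_u-c_v)\le d_v$. Hence the child's array, after the transformation in (4.1), fits in a box whose side lengths obey the same bounds. The transformation and the FFT convolution therefore take time
$$\widetilde O\big(2^{\ell/2}(1+\sqrt n\,d_v/\Delta)\big).$$

At level $\ell$ there are at most $2n_j/2^\ell$ nodes. They are consecutive intervals in sorted order, so their diameters satisfy $\sum_vd_v\le\Delta$. The cost of the level is thus
$$\widetilde O\big(n_j2^{-\ell/2}+2^{\ell/2}\sqrt n\big)=\widetilde O(\sqrt{n_jn}).$$
There are $O(G)$ levels. If $\Delta=0$, each array has one column and the same bound holds.

*Discarded mass.* Truncation and downward rounding only remove mass. By induction, each array is bounded entrywise by the true law of $(N_v,R_v)$.

Apply Hoeffding's inequality to $N_v$ and to the first term of (B.1), and apply Azuma–Hoeffding with (B.2) to $D_v$. The true law then puts mass at most $6e^{-G}$ outside (4.2). Each array has $O(G^2n)\le2^G$ cells, so downward rounding removes at most $e^{-G}$ per node.

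The missing mass of a convolution is at most the sum of the missing masses of its factors. The tree has fewer than $4n_j$ nodes, so the total loss is at most $28n_je^{-G}$.

*Span.* Each atom of $\nu_j'$ has mass at least $2^{-3G}$, and the total mass is at most $1$. At the root, $\lambda c_v\le2G$ and $\lambda d_v\le\lambda\Delta\le1$. By (4.2), the values $\lambda x$ on the support lie in an interval of length $O(G^{3/2}\sqrt{n_j})$. Formula (4.3) now gives
$$\operatorname{sp}(\mu_j')\le3G+O(G^{3/2}\sqrt{n_j}).\qquad∎$$

### B.4 Approximation of the Packets

**Proof of Lemma 9.** A union bound over sets of $G+1$ coordinates bounds the tilted probability of more than $G$ deviations by
$$\frac{1.01^{G+1}}{(G+1)!}\le e^{-G}.$$

A deviation at $i$ changes the sum by $s_i=(1-2x_i^*)w_i$. It multiplies the original probability by
$$o_i=\frac{\mathbb P[X_i\ne x_i^*]}{\mathbb P[X_i=x_i^*]}\in[2^{-B},2^B].$$
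Build a balanced binary tree on the packet. For a node $v$ and $0\le k\le G$, define
$$\sigma_{v,k}=\sum_{D\subseteq v,\ |D|=k}\Big(\prod_{i\in D}o_i\Big)\,\delta_{\sum_{i\in D}s_i},$$
where $\delta_x$ is the unit mass at $x$. Up to a known shift and a known scalar factor, $\mu_j'$ equals $\sum_{k\le G}\sigma_{\mathrm{root},k}$.

Put $\gamma=\eta/(16JG^2)$. Store the leaf measures exactly, and set $\widehat\sigma_{v,0}=\delta_0$ at every node. For $k\ge1$ and a node $v$ with children $u,u'$, compute
$$\widehat\sigma_{v,k}=\mathcal C_\gamma\Big(\sum\nolimits_{a+b=k}\widehat\sigma_{u,a}*\widehat\sigma_{u',b}\Big),$$
with the convention $\mathcal C_\gamma0=0$. We claim that at height $\ell$,
$$e^{-\gamma k\ell}\sigma_{v,k}\preceq\widehat\sigma_{v,k}\preceq\sigma_{v,k}. \tag{B.3}$$
The case $k=0$ is exact. For $k\ge1$, the children contribute at most $\gamma k(\ell-1)$ to the exponent, and compression adds $\gamma\le\gamma k$. This proves (B.3) by induction. Since $k,\ell\le G$, summing at the root gives the stated approximation.

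The atoms of $\sigma_{v,k}$ have mass at least $2^{-BG}$, and its total mass is at most $(n2^B)^G$. Thus every nonzero $\sigma_{v,k}$, and their sum over $k$, has span $O(G^2)$. Moreover, $e^{-c}\sigma\preceq\sigma'\preceq\sigma$ implies $\operatorname{sp}(\sigma')\le\operatorname{sp}(\sigma)+c$. The measures that we compress, and the output, therefore also have span $O(G^2)$.

By Lemma 6, each stored measure has $\widetilde O(J/\eta)=\widetilde O(\eta^{-3})$ atoms. Listing and sorting pairs of atoms costs $\widetilde O(\eta^{-6})$ per node, and there are fewer than $2n_j$ nodes. ∎

### B.5 Convolution of the Pieces

**Proof of Lemma 10.** Pad the list with copies of $\delta_0$ until its length $J'<2J$ is a power of two. Convolve along a complete binary tree. At level $k$, including the leaves at $k=0$, compress with parameter
$$\gamma_k=\frac{\eta\,2^k}{16J'(1+\log_2J')}.$$
There are $J'/2^k$ nodes at level $k$. The parameters therefore sum to $\eta/16$ over all nodes, which proves the approximation bound.

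Suppose that the pieces below a node $v$ of level $k$ contain $n_v$ coordinates. Spans add under convolution and do not increase under compression. By Cauchy–Schwarz, the span at $v$ is at most
$$\widetilde O\Big(\sum\nolimits_{j\text{ below }v}\sqrt{n_j}\Big)=\widetilde O\big(\sqrt{2^kn_v}\big).$$
After compression, the node has at most $1+\widetilde O(\sqrt{n_v}\,J/\eta)$ atoms.

Convolving measures with $s$ and $s'$ atoms costs $\widetilde O(ss')\le\widetilde O(s^2+s'^2)$. Since the $n_v$ on one level sum to at most $n$, each level costs $\widetilde O(nJ^2/\eta^2)=\widetilde O(n\eta^{-6})$. The initial sorting and compression also fit within this bound, by Lemmas 8 and 9. There are $O(G)$ levels. ∎

## C Proof of Theorem 12

### C.1 Error from Rounding

**Proof of Lemma 11.** If $\Delta=0$, then $T=S$ and $Z_1=Z$. Otherwise, let $A=\{|T-S|\le\Delta/4\}$. By Lemmas 2 and 7, the contribution of $A^c$ to (5.1) is at most $2\Gamma Ze^{-G}$. After a change of measure, the contribution of $A$ is
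$$\mathbb E\big[e^{\lambda(T-S)}\mathbf 1\{T\le\tau\}\mathbf 1_A\big].$$
On $A$ we have $\lambda|T-S|\le\rho$. Using Lemma 7 once more for the lower bound,
$$e^{-\rho}(1-2e^{-G})\,\mathbb P[S\le\tau-\Delta/4]\ \le\ Z_1\ \le\ e^\rho\,\mathbb P[S\le\tau+\Delta/4]+2\Gamma Ze^{-G}.$$
By Theorem 5, both probabilities are within $\eta Z/4$ of $Z$. The claim follows from $\rho\le\eta/40960$ and (2.1). ∎

### C.2 Total Error

Let $Z_2=(\mu_1'*\dots*\mu_J')((-\infty,\tau])$. Since $e^{\psi(\lambda)}=e^{\lambda\tau}\prod_jM_j$, formula (4.3) gives
$$Z_2=e^{\psi(\lambda)}\int_{x\le\tau}e^{\lambda(x-\tau)}\,d(\nu_1'*\dots*\nu_J')(x).$$
The variables $T_j$ are independent under $\mathbb P_\lambda$, so $Z_1$ is the same expression with $\nu_j$ in place of $\nu_j'$. By Lemmas 8 and 9, the total missing mass is at most $28ne^{-G}$. Hence
$$0\le Z_1-Z_2\le28n\Gamma e^{-G}Z\le\eta Z/100.$$
Lemmas 9 and 10 give $e^{-\eta/8}Z_2\le\widehat Z\le Z_2$. Together with Lemma 11, these bounds yield $|\widehat Z-Z|\le\eta Z/2$.

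Steps 1 and 2 of the algorithm take time $\widetilde O(n)$. The cores take time $\widetilde O(\sum_j\sqrt{n_jn})=\widetilde O(n\sqrt J)$. The packets and the final convolution take time $\widetilde O(n\eta^{-6})$.

### C.3 Numerical Precision

It remains to show that finite precision adds at most $\eta Z/2$ to the error.

*Positions.* Every position is an integer or, when $\Delta>0$, a multiple of $\min\{1,h_1\}$. In the latter case $\Delta\ge1$, so $h_1\ge2^{-O(G)}$. Positions are therefore stored and compared exactly with $O(W+G)$ bits.

*Core arrays.* The entries are integer multiples of $2^{-3G}$. Their convolutions are computed exactly, in near-linear time, by Kronecker substitution and FFT-based integer multiplication (Schönhage and Strassen, 1971). At a leaf we use lower approximations of $q_i$ and $1-q_i$ with error at most $2\cdot2^{-3G}$, which is within the loss allowed in Appendix B.3. The boundaries of (4.2) are computed to within one cell and rounded outwards. This changes none of the bounds.

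*Other masses.* The quantities in (4.3), the odds $o_i$ and all scalar factors have logarithms of size $\widetilde O(n)$. We store them in floating point with $O(G)$ bits. All later operations on masses, including compression, are sums, products and comparisons of nonnegative numbers, so there is no cancellation.

Each term of the output is affected by at most $(nG/\eta)^{O(1)}$ floating-point roundings. A sufficiently long mantissa of $O(G)$ bits makes their combined relative effect less than $\eta/100$. Running the comparisons in Lemma 6 with $\gamma/2$ absorbs the comparison errors, at the cost of a constant factor in the number of atoms. This completes the proof of Theorem 12. ∎

## D Proofs for the Results of Section 6

### D.1 Linear Classifiers

**Proof of Corollary 13.** The risk of a linear classifier is a positive combination of two halfspace probabilities, so Theorem 12 applies.

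The Bayes classifier is the sign of the affine function
$$x\mapsto\log\frac{\pi P(x)}{(1-\pi)Q(x)}.$$
Round its coefficients to $O(G)$ bits so that its values change by at most $\eta/4$. Wherever the decision changes, $\pi P(x)$ and $(1-\pi)Q(x)$ are within a factor $e^{\eta/4}$. The risk of the rounded classifier is therefore within this factor of the Bayes risk. Evaluate that risk with accuracy $\eta/4$. ∎

### D.2 Reduction of Privacy Curves to Halfspaces

**Lemma D.1.** *Let $Y=y_0+\sum_iy_iX_i$, where the $X_i\sim\mathrm{Ber}(p_i)$ are independent. Put $\beta=2^{-B}$ and $H=\mathbb E(1-e^{-Y})_+$. Suppose that $p_i\in[\beta,1-\beta]$ and $|y_i|\ge\beta$ for $i\ge1$. Suppose also that all coefficients have size at most $n2^B$, and that all parameters can be evaluated to $O(G)$ binary places in total time $\widetilde O(n)$.*

1. *If $\max Y\le\beta$, only the maximising point can contribute to $H$.*
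2. *If $\max Y>\beta/2$, then $H$ can be approximated within a factor $1\pm\eta$ in deterministic time $\widetilde O(n\eta^{-7})$.*

*An estimate of $\max Y$ with error at most $\beta/4$ identifies a case that applies.*

**Proof.** Every point other than the maximiser has a coordinate whose flip increases $Y$ by at least $\beta$. This proves part 1.

For part 2, choose one such flip for each non-maximising point with $Y>0$. The flip multiplies the probability by at least $2^{-B}$, and each image has at most $n$ preimages. The maximiser itself satisfies $Y>\beta/2$. Hence
$$\mathbb P[Y>0]\le(1+n2^B)\,\mathbb P[Y>\beta/2].$$
Since $1-e^{-\beta/2}\ge\beta/4$, we obtain
$$H\ge\kappa\,\mathbb P[Y>0],\qquad\kappa=\frac{\beta}{4(1+n2^B)}. \tag{D.1}$$

Put $\zeta=\eta\kappa$ and $f(u)=(1-e^{-u})_+$. Approximate the coefficients from below with $O(G)$ bits, obtaining an affine function $Y'$ with $Y-\zeta\le Y'\le Y$. The function $f$ is nondecreasing, is $1$-Lipschitz, and vanishes for $u\le0$. By (D.1),
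$$0\le H-\mathbb Ef(Y')\le\zeta\,\mathbb P[Y>0]\le\eta H.$$

Choose dyadic thresholds $u_0<\dots<u_m$ with $u_0\in[\zeta/2,\zeta]$ and consecutive ratios in $[1+\eta/2,1+\eta]$. Stop when $u_m\ge\log(1/\eta)$, so that $m=\widetilde O(1/\eta)$. With $u_{-1}=0$, define
$$g(u)=\sum_{k=0}^m\big(f(u_k)-f(u_{k-1})\big)\mathbf 1\{u\ge u_k\}.$$
Concavity of $f$ on $[0,\infty)$ and the bound $f(u_m)\ge1-\eta$ give
$$(1-\eta)f(u)-\zeta\,\mathbf 1\{u>0\}\le g(u)\le f(u).$$
Using (D.1) again, we get $(1-3\eta)H\le\mathbb Eg(Y')\le H$.

The expectation $\mathbb Eg(Y')$ is a positive combination of $m+1$ halfspace probabilities. Round each $p_i$ to $O(G)$ bits so that both $p_i$ and $1-p_i$ change by a factor within $e^{\pm\eta/n}$. The probability of every event then changes by a factor within $e^{\pm\eta}$. Apply Theorem 12 to each halfspace. The total relative error is $O(\eta)$, and dividing $\eta$ by a constant proves part 2. ∎

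### D.3 Hockey-Stick Divergence and Optimal Composition

**Proof of Theorem 14.** Drop the coordinates with $p_i=p_i'$, which do not affect the divergence. For $X\sim P$, put
$$Y=\log\frac{P(X)}{\alpha Q(X)}.$$
Then $H_\alpha(P\|Q)=\mathbb E(1-e^{-Y})_+$, and $Y$ is affine in $X$. The coefficient of $X_i$ is a difference of log-odds, whose absolute value is at least $|p_i-p_i'|\ge4^{-B}$.

Lemma D.1 therefore applies with $B$ replaced by a constant multiple. In its first case, the answer is $(P(x)-\alpha Q(x))_+$ at the maximiser $x$. This rational has $O(nB)$ bits and is computed exactly in time $\widetilde O(n)$ by balanced multiplication. In the second case, the lemma gives the required approximation. ∎

**Proof of Corollary 15.** Drop the coordinates with $\varepsilon_i=0$ from the expression for $H$ in (6.1). Apply Lemma D.1, with $3B$ in place of $B$, to
$$Y=\sum\nolimits_i\varepsilon_i(2X_i-1)-\varepsilon.$$
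The maximum of $Y$ is a multiple of $2^{-B}$. Either it is nonpositive and $H=0$, or part 2 of the lemma applies.

Finally, (6.1) can be written as
$$\delta_{\rm opt}(\varepsilon)=\sum_i\delta_i\prod_{k<i}(1-\delta_k)+H\prod_i(1-\delta_i).$$
All terms are nonnegative, so a relative approximation of $H$ gives one of $\delta_{\rm opt}(\varepsilon)$. Compute the latter with relative error $\eta/3$ and divide by $1-\eta/3$. The result satisfies both stated inequalities. ∎
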